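\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\vv}{{\bm v}}
\newcommand{\uu}{{\bm u}}
\newcommand{\hh}{{\bm h}}
\newcommand{\nn}{{\bm n}}
\newcommand{\ee}{{\bm e}}
\newcommand{\tth}{{\bm\vartheta}}
\newcommand{\Om}{\varOmega}
\newcommand{\Ga}{\varGamma}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\dd}{{\rm d}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dv}{div}

\title[Semi-compressible flows and an exact penalty]{Optimal control of two-dimensional semi-compressible flows by an exact penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

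\begin{document}
\allowdisplaybreaks

\begin{abstract}
We give a short proof of Roub\'\i\v cek's theorem on optimal controls and first-order optimality conditions for semi-compressible fluids in bounded planar Lipschitz domains with $L^2$ data. The norm of the residual of the state equation is added to the cost. One Gronwall estimate makes this penalty exact, and the adjoint state is obtained as a subgradient. No Galerkin scheme, control-to-state mapping or linear solvability theory is used. Existence is proved for the sign of the quadratic pressure term in the original definition of weak solutions, which is the sign that makes the cubic energy terms cancel. The optimality conditions are proved for either sign. We correct misprints in the adjoint system and slightly enlarge the state space. The enlargement is necessary for some initial data, and it changes nothing when the original problem has an admissible pair.
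\end{abstract}

\maketitle

\section{Introduction}

Semi-compressible fluids were introduced in \cite{Rou20} to describe liquids which carry pressure waves although their density hardly varies. Velocity and pressure solve a parabolic system whose nonlinearities are all bilinear. In \cite[Proposition 4.1]{Rou21}, Roub\'\i\v cek considered this system in two dimensions, with a distributed control and a quadratic cost which observes both unknowns in the bulk, on the boundary and at the final time. His theorem says that an optimal control exists, and that every optimal control is a multiple of the velocity part of a unique adjoint state.

The proof there takes the usual route for the Navier--Stokes equations, cf.\ \cite{AT,HK} or, recently, \cite{Moh}. One constructs states by approximation and proves their uniqueness and continuous dependence on the control. One then solves the linearized system, differentiates the control-to-state mapping, and passes to the adjoint system. All these steps can be omitted. Write the state problem as $\varPi(\uu,y)=0$, where $\uu$ is the control and $y$ the state, and add $K\|\varPi(\uu,y)\|$ to the cost. Then:
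\begin{enumerate}
\item[$(\alpha)$] at a minimizer, Fermat's rule supplies a solution of the adjoint system, whose norm is at least $K$ unless $\varPi(\uu,y)=0$;
\item[$(\beta)$] Gronwall's inequality bounds this norm independently of $K$;
\item[$(\gamma)$] hence, for large $K$, minimizers solve the state problem, and Fermat's rule is the optimality system.
\end{enumerate}
The same argument shows that admissible pairs exist at all.

These devices have a history. Exact penalties are due to Eremin \cite{Ere} and Zangwill \cite{Zan}. Treating control and state as independent unknowns is the method of Lions \cite{Lio} and Fursikov \cite{Fur}; Lions uses quadratic penalties and a limit passage, cf.\ also \cite{Vex}. Closest to $(\alpha)$--$(\gamma)$ is the work of Dolgopolik and Fominyh \cite[Theorem 3]{DF} on ordinary differential equations. They assume that an optimal control exists and prove exactness by inverting an adjoint Volterra operator. For residual minimization in the Navier--Stokes system see \cite{LM,Ped}, for a related variational approach \cite{Pol}, and for the abstract bilinear setting \cite{CM}. Our contribution is to combine these ideas so that no existence theorem for an evolution equation is needed.

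The statement in \cite{Rou21} requires three comments. First, the pressure enters the classical and the weak formulation there with opposite signs. The control problem is posed through the weak formulation, and for it we prove both assertions. For the other sign we prove the optimality conditions but not existence; see Remarks~\ref{rem-sign} and~\ref{rem-other}. Second, the adjoint system contains misprints, which are listed after \eqref{adj-class}. Third, for some $L^2$ initial data no state has a square-integrable time derivative in the sense required in \cite{Rou21}. We therefore use a slightly larger state space, and prove that the two problems coincide whenever the original one has an admissible pair. The adjoint state and the control have the regularity claimed in \cite{Rou21} in all cases. This takes one additional estimate, Lemma~\ref{lem-reg}, which has no counterpart there.

Section~\ref{sec-model} recalls the model and Section~\ref{sec-state} contains the estimates. Section~\ref{sec-control} carries out the penalty argument and ends with the theorem, Proposition~\ref{main}. Section~\ref{sec-rem}, which the proof does not use, gives the counterexample and two complements.

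\section{The semi-compressible model}\label{sec-model}

Let $\Om\subset\R^2$ be a bounded Lipschitz domain with boundary $\Ga$ and outer normal $\nn$, and put $I=[0,T]$, $Q=I\times\Om$ and $\Sigma=I\times\Ga$. Fix $\varrho,\nu,\beta,\gamma>0$, $b\ge0$ and $\alpha,\sigma\in\R$. The velocity $\vv$ and the pressure $p$ respond to a force $\uu$ according to
\begin{subequations}\label{sys}
\begin{align}
&\varrho\dot\vv+\varrho(\vv{\cdot}\nabla)\vv+\frac\varrho2(\dv\vv)\vv-\dv(\nu\ee(\vv))
+\nabla\Big(\alpha p+\frac{\sigma\beta}2p^2\Big)=\uu,\\
&\beta(\dot p+\vv{\cdot}\nabla p)+\dv\vv=\gamma\Delta p
\end{align}
in $Q$, with
\begin{align}
&[\nu\ee(\vv)\nn]_{\rm t}+b\vv_{\rm t}=0,\quad \vv{\cdot}\nn=0,\quad\nabla p{\cdot}\nn=0\quad\text{on }\Sigma,\\
&(\vv,p)(0)=y_0\in L^2(\Om;\R^3).
\end{align}
\end{subequations}
Here $\ee(\vv)$ is the symmetric gradient and the index t marks the tangential part. Testing by $(\vv,p)$ and using Green's formula gives
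\begin{multline}\label{energy}
\frac{\dd}{\dd t}\int_\Om\frac\varrho2|\vv|^2+\frac\beta2p^2\,\dd x
+\int_\Om\nu|\ee(\vv)|^2+\gamma|\nabla p|^2\,\dd x+\int_\Ga b|\vv|^2\,\dd S\\
=\int_\Om\uu{\cdot}\vv+\Big((\alpha-1)p+(1+\sigma)\frac\beta2p^2\Big)\dv\vv\,\dd x .
\end{multline}

\begin{remark}[Signs]\label{rem-sign}
The parameters $\alpha$ and $\sigma$ accommodate the three versions of the model in \cite{Rou21}. Weak solutions, and hence the control problem, are defined there by an integral identity containing $+(p+\frac\beta2p^2)\dv\wt\vv$. With its omitted time-derivative terms restored, this is \eqref{sys} for $\alpha=\sigma=-1$. The energy balance (2.4) there corresponds to $\alpha=1$, $\sigma=-1$. The classical system (2.1) there is printed with $\alpha=\sigma=1$, which leaves a cubic term in \eqref{energy}. Our existence result assumes $\sigma=-1$ and so covers the first two versions. The optimality conditions hold for all $\alpha$ and $\sigma$.
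\end{remark}

\section{The state problem and its residual}\label{sec-state}

Write $y=(\vv,p)$ and $w=(\wt\vv,\wt p)$. We equip $H=L^2(\Om;\R^3)$ and $V=\{y\in H^1(\Om;\R^3);\ \vv{\cdot}\nn=0\text{ on }\Ga\}$ with the scalar products
\begin{align*}
(y,w)_H&=\int_\Om\varrho\vv{\cdot}\wt\vv+\beta p\wt p\,\dd x,\\
(y,w)_V&=(y,w)_H+\int_\Om\nu\ee(\vv){:}\ee(\wt\vv)+\gamma\nabla p{\cdot}\nabla\wt p\,\dd x+\int_\Ga b\vv{\cdot}\wt\vv\,\dd S,
\end{align*}
and identify $H$ with its dual. By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$-norm. We write $\|\cdot\|_r$ for the norm of $L^r(\Om)$ and $c$ for generic constants. Ladyzhenskaya's inequality reads
\begin{equation}\label{lad}
\|w\|_4^2\le c\|w\|_H\|w\|_V .
\end{equation}
Define a linear operator $A$ and a \emph{symmetric} bilinear operator $B$ by
\begin{align*}
\langle Ay,w\rangle&=(y,w)_V-(y,w)_H+\int_\Om\alpha\nabla p{\cdot}\wt\vv+\wt p\dv\vv\,\dd x,\\
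\langle B(y,y),w\rangle&=\int_\Om\Big(\varrho(\vv{\cdot}\nabla)\vv+\frac\varrho2(\dv\vv)\vv+\sigma\beta p\nabla p\Big){\cdot}\wt\vv+\beta(\vv{\cdot}\nabla p)\wt p\,\dd x .
\end{align*}
Put $N(y,z)=|y||\nabla z|+|\nabla y||z|$. Green's formula and H\"older's inequality give
\begin{align}
|\langle Ay,w\rangle-(y,w)_V|&\le c\min\{\|y\|_V\|w\|_H,\ \|y\|_H\|w\|_V\},\label{estA}\\
|\langle B(y,z),w\rangle|&\le c\int_\Om N(y,z)|w|\,\dd x\label{estB}\\
&\le c\big(\|y\|_4\|z\|_V+\|y\|_V\|z\|_4\big)\|w\|_4.\nonumber
\end{align}
Moreover,
\begin{equation}\label{cancel}
\langle B(y,y),y\rangle=\int_\Om\dv\Big(\frac\varrho2|\vv|^2\vv\Big)\dd x=0\qquad\text{if }\sigma=-1.
\end{equation}

We use the reflexive spaces
\begin{align*}
\cU&=L^2(Q;\R^2),&\cX&=L^2(I;V)\cap L^4(Q;\R^3),\\
\cY&=\{y\in\cX;\ \dot y\in\cX^*\},&\cW&=L^2(I;V)\cap H^1(I;V^*)\subset\cY,
\end{align*}
where $\cX^*=L^2(I;V^*)+L^{4/3}(Q;\R^3)$. The space $\cW$ is $\mathcal V\times\mathcal P$ from \cite{Rou21}, where we understand $\dot\vv$, as usual, to act on the tangential test fields. Two standard facts about $\cY$ are needed. First, $\cY$ embeds continuously into $C(I;H)$, and for $y,z\in\cY$ the function $(y,z)_H$ is absolutely continuous with derivative $\langle\dot y,z\rangle+\langle\dot z,y\rangle$; see \cite[Theorem II.1.8]{CV}. Second, $\cY\subset L^2(I;V)\cap W^{1,4/3}(I;V^*)$ embeds compactly into $L^2(I;H)$ by the Aubin--Lions theorem \cite{Sim}.

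By \eqref{estA} and \eqref{estB}, the operators $A:\cX\to\cX^*$ and $B:\cX\times\cX\to\cX^*$ are bounded. Let $\uu\in\cU$ act on $w$ by integration of $\uu{\cdot}\wt\vv$. The residual of \eqref{sys} is
\[
\varPi:\cU\times\cY\to\cX^*\times H,\qquad
\varPi(\uu,y)=\big(\dot y+Ay+B(y,y)-\uu,\ y(0)-y_0\big),
\]
and $\|\varPi\|$ is the sum of the norms of its two components. A pair $(\uu,y)$ is \emph{admissible}, and $y$ is a weak solution of \eqref{sys}, if $\varPi(\uu,y)=0$.

\begin{lemma}[A-priori estimate]\label{lem-est}
Let $y\in\cX$, $f\in\cX^*$ and $z\in\cY$ satisfy $\langle\dot z+Az+B(y,z),z\rangle=\langle f,z\rangle$ a.e.\ in $I$. Then
\[
\|z\|_{C(I;H)}+\|z\|_\cX\le C\big(\|z(0)\|_H+\|f\|_{\cX^*}\big),
\]
where $C$ depends on $y$ and $T$ only through upper bounds for $\|y\|_\cX$ and $T$.
\end{lemma}

\begin{proof}
By \eqref{lad}--\eqref{estB}, $\langle Az+B(y,z),z\rangle$ differs from $\|z\|_V^2$ by at most
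\[
c(1+\|y\|_V)\|z\|_H\|z\|_V+c\|y\|_4\|z\|_H^{1/2}\|z\|_V^{3/2}.
\]
With $m=c(1+\|y\|_V^2+\|y\|_4^4)\in L^1(I)$, Young's inequality gives
\[
\frac{\dd}{\dd t}\|z\|_H^2+\|z\|_V^2\le m\|z\|_H^2+2|\langle f,z\rangle| .
\]
By Gronwall's inequality, $E=\|z\|_{C(I;H)}^2+\|z\|_{L^2(I;V)}^2$ is at most
\[
2\exp\big(\|m\|_{L^1(I)}\big)\big(\|z(0)\|_H^2+2\|f\|_{\cX^*}\|z\|_\cX\big).
\]
Since $\|z\|_\cX^2\le cE$ by \eqref{lad}, the claim follows.
\end{proof}

\begin{lemma}[Properties of the residual]\label{lem-res}
The mapping $\varPi$ is sequentially weakly continuous. A set of pairs $(\uu,y)$ on which $\|\uu\|_\cU$, $\|\varPi(\uu,y)\|$ and $\|y\|_\cX$ are bounded is bounded in $\cU\times\cY$. If $\sigma=-1$, the third bound follows from the first two.
\end{lemma}

\begin{proof}
Let $y_k\rightharpoonup y$ in $\cY$. Then $y_k\to y$ strongly and $\nabla y_k\rightharpoonup\nabla y$ weakly in $L^2(Q)$. The products forming $B(y_k,y_k)$ thus converge as distributions. Being bounded in $L^{4/3}(Q)$, they converge weakly there and hence in $\cX^*$. The rest of $\varPi$ is affine and continuous. The second claim follows by expressing $\dot y$ through the first component $r$ of $\varPi(\uu,y)$. If $\sigma=-1$, then \eqref{cancel} gives $\langle\dot y+Ay,y\rangle=\langle r+\uu,y\rangle$, and Lemma~\ref{lem-est} with coefficient zero bounds $\|y\|_\cX$.
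\end{proof}

The penalty argument needs only these two lemmas. The next one serves to pass from $\cY$ to $\cW$ afterwards. As $V$ is dense and compactly embedded in $H$, there is an orthonormal basis $(e_k)$ of $H$ with $(e_k,\cdot)_V=\omega_k^2(e_k,\cdot)_H$ and $1\le\omega_k\to\infty$. Put $w_k=(w,e_k)_H$ and $[w]_s^2=\sum_k\omega_k^{2s}w_k^2$. Then $[w]_0=\|w\|_H$ and $[w]_1=\|w\|_V$, so that $\|w\|_{H^s(\Om)}\le c[w]_s$ for $0\le s\le1$ by interpolation. The Sobolev and trace theorems give
\begin{equation}\label{emb}
\|w\|_{8/3}\le c[w]_{1/4},\qquad\|w\|_4\le c[w]_{1/2},\qquad\|w\|_{L^2(\Ga)}\le c[w]_{3/4}.
\end{equation}

\begin{lemma}[Higher integrability]\label{lem-reg}
Let $y,z\in\cY$ and $d\in L^2(I)$ satisfy, a.e.\ in $I$ and for all $w\in V$,
\begin{equation}\label{ineq}
|\langle\dot z,w\rangle+(z,w)_V|\le c\int_\Om N(y,z)|w|\,\dd x+d\,[w]_{3/4}.
\end{equation}
Let $0<\tau<T$, or let $\tau=0$ and $z(0)\in V$. Then $N(\wt y,z)\in L^2(\tau,T;L^{8/7}(\Om))$ for every $\wt y\in\cY$.
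\end{lemma}

\begin{proof}
Decreasing $\tau$ if it is positive, we may assume $z(\tau)\in V$. For $M\ge1$ put $\mu(\omega)=\min\{\omega,M\}^{1/2}$ and
\[
w=\sum_k\mu(\omega_k)z_ke_k,\qquad E=\sum_k\mu(\omega_k)z_k^2,\qquad D=\sum_k\omega_k^2\mu(\omega_k)z_k^2 .
\]
Since $w-M^{1/2}z$ is a finite sum, $w$ is a legitimate test function, and $\langle\dot z,w\rangle+(z,w)_V=\frac12\dot E+D$. Also $[w]_{3/4}^2\le D$.

When $z(t)\ne0$, put $\ell=(D/E)^{1/2}$. Each of the functions $\phi(\omega)=\omega^2/\mu$, $\omega/\mu$, $\omega\mu$ is nondecreasing, with $\phi/\omega^2$ nonincreasing. Therefore $\phi(\omega)\le\phi(\ell)(1+\omega^2/\ell^2)$, and
\[
\sum_k\phi(\omega_k)\mu(\omega_k)z_k^2\le2\phi(\ell)E .
\]
The three sums on the left are $\|z\|_V^2$, $[z]_{1/2}^2$ and $[w]_{1/2}^2$. Multiplying them in pairs cancels $\mu(\ell)$ and gives
\[
\|z\|_V[w]_{1/2}\le2E^{1/4}D^{3/4},\qquad[z]_{1/2}[w]_{1/2}\le2E^{1/2}D^{1/2}.
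\]
Now \eqref{ineq}, \eqref{estB}, \eqref{emb} and Young's inequality yield $\dot E+D\le mE+cd^2$, with $m$ as in the proof of Lemma~\ref{lem-est} and with constants independent of $M$. Apply Gronwall's inequality, using $E(\tau)\le\|z(\tau)\|_V^2$, and let $M\to\infty$. We obtain $[z]_{1/4}\in L^\infty(\tau,T)$ and $[z]_{5/4}\in L^2(\tau,T)$. As $\|z\|_V\le[z]_{1/4}^{1/4}[z]_{5/4}^{3/4}$, this gives
\[
z\in L^\infty(\tau,T;L^{8/3})\cap L^{8/3}(\tau,T;V).
\]
Finally, $\nabla\wt y\in L^2(Q)$ and $\wt y\in L^\infty(I;L^2)\cap L^4(Q)\subset L^8(I;L^{8/3})$, so H\"older's inequality proves the claim.
\end{proof}

\section{Optimal control in two dimensions}\label{sec-control}

Let $\kappa_3>0$ and $\kappa_i,\varkappa_i,\lambda_i\ge0$ for $i=1,2$. The problem is
\begin{equation}\label{OCP}
\text{minimize }\varPhi(\uu,y)\text{ over }(\uu,y)\in\cU\times\cY\text{ with }\varPi(\uu,y)=0,
\end{equation}
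where, with square-integrable targets,
\begin{align*}
\varPhi(\uu,y)={}&\int_Q\frac{\kappa_1}2|\vv-\vv_\dd|^2+\frac{\kappa_2}2|p-p_\dd|^2+\frac{\kappa_3}2|\uu|^2\,\dd x\,\dd t\\
&+\int_\Sigma\frac{\varkappa_1}2|\vv-\vv_{\dd1}|^2+\frac{\varkappa_2}2|p-p_{\dd1}|^2\,\dd S\,\dd t\\
&+\int_\Om\frac{\lambda_1}2|\vv(T)-\vv_{\dd T}|^2+\frac{\lambda_2}2|p(T)-p_{\dd T}|^2\,\dd x .
\end{align*}
This functional is convex and continuous on $\cU\times\cY$. Its derivative has the form
\begin{equation}\label{form}
(\hh,z)\mapsto\kappa_3(\uu,\hh)_\cU-\int_I\langle f,z\rangle\,\dd t-(g,z(T))_H ,
\end{equation}
where $f=f_y\in L^2(I;V^*)$ and $g=g_y\in H$ are given by
\begin{align*}
\langle f_y,w\rangle={}&\int_\Om\kappa_1(\vv_\dd-\vv){\cdot}\wt\vv+\kappa_2(p_\dd-p)\wt p\,\dd x\\
&+\int_\Ga\varkappa_1(\vv_{\dd1}-\vv){\cdot}\wt\vv+\varkappa_2(p_{\dd1}-p)\wt p\,\dd S,\\
g_y={}&\big(\lambda_1(\vv_{\dd T}-\vv(T))/\varrho,\ \lambda_2(p_{\dd T}-p(T))/\beta\big).
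\end{align*}

For $y\in\cY$ and any $(f,g)\in\cX^*\times H$, the adjoint problem asks for $\zeta=(\tth,\pi)\in\cY$ such that, a.e.\ in $I$ and for all $w\in V$,
\begin{equation}\label{adj}
-\langle\dot\zeta,w\rangle+\langle Aw+2B(y,w),\zeta\rangle=\langle f,w\rangle,\qquad\zeta(T)=g .
\end{equation}
Taking $w=\zeta$ and reversing time, we see from Lemma~\ref{lem-est} that every solution satisfies
\begin{equation}\label{adj-est}
\|\zeta\|_{C(I;H)}+\|\zeta\|_\cX\le C\big(\|f\|_{\cX^*}+\|g\|_H\big),
\end{equation}
with $C$ uniform for $y$ in bounded subsets of $\cX$. In particular, there is at most one solution.

For $(f,g)=(f_y,g_y)$, Green's formula shows that \eqref{adj} is the weak form of
\begin{equation}\label{adj-class}
\begin{aligned}
&-\varrho\dot\tth-\dv(\nu\ee(\tth))-\nabla\pi+\varrho(\nabla\vv)^\top\tth-\varrho(\vv{\cdot}\nabla)\tth\\
&\qquad-\frac\varrho2(\dv\vv)\tth-\frac\varrho2\nabla(\vv{\cdot}\tth)+\beta\pi\nabla p=\kappa_1(\vv_\dd-\vv)&&\text{in }Q,\\
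&-\beta\dot\pi-\gamma\Delta\pi-\beta\dv(\pi\vv)-(\alpha+\sigma\beta p)\dv\tth=\kappa_2(p_\dd-p)&&\text{in }Q,\\
&[\nu\ee(\tth)\nn]_{\rm t}+b\tth_{\rm t}=\varkappa_1(\vv_{\dd1}-\vv)_{\rm t},\qquad\tth{\cdot}\nn=0&&\text{on }\Sigma,\\
&\gamma\nabla\pi{\cdot}\nn=\varkappa_2(p_{\dd1}-p)&&\text{on }\Sigma,\\
&\varrho\tth(T)=\lambda_1(\vv_{\dd T}-\vv(T)),\qquad\beta\pi(T)=\lambda_2(p_{\dd T}-p(T))&&\text{in }\Om.
\end{aligned}
\end{equation}
For $\alpha=\sigma=1$ this is (4.5) of \cite{Rou21} after correcting the sign of $\nabla\pi$, the tangential boundary condition, and the factors $\varrho,\beta$ at $t=T$. We have also reversed the sign of the data, as the relation $\uu=\tth/\kappa_3$ requires. Moving the derivatives off $w$ in the bilinear terms produces no boundary integrals, because $\vv$, $\wt\vv$ and $\tth$ are tangential. Hence
\begin{equation}\label{estB*}
|\langle B(y,w),\zeta\rangle|\le c\int_\Om N(y,\zeta)|w|\,\dd x .
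\end{equation}

\begin{lemma}[Fermat's rule]\label{lem-fermat}
Let $K>0$, let $\varPsi$ be convex and continuous on $\cU\times\cY$, and let $(\uu,y)$ minimize $\varPsi+K\|\varPi\|$. Suppose that each subgradient of $\varPsi$ at $(\uu,y)$ is written in the form \eqref{form} with some $(f,g)\in\cX^*\times H$. Then, for one of these pairs, \eqref{adj} has a solution $\zeta=(\tth,\pi)$ with $\tth=\kappa_3\uu$. Moreover, with $C$ from \eqref{adj-est},
\begin{equation}\label{key}
K\|\varPi(\uu,y)\|\le C\big(\|f\|_{\cX^*}+\|g\|_H\big)\|\varPi(\uu,y)\| .
\end{equation}
\end{lemma}

\begin{proof}
For $\xi=(\hh,z)\in\cU\times\cY$ put $L\xi=(\dot z+Az+2B(y,z)-\hh,\ z(0))$. Then
\[
\varPi((\uu,y)+s\xi)=\varPi(\uu,y)+sL\xi+s^2(B(z,z),0).
\]
Consider the convex function $j(\xi)=\varPsi((\uu,y)+\xi)+K\|\varPi(\uu,y)+L\xi\|$. For $0<s\le1$, convexity and the minimality of $(\uu,y)$ give
\[
j(\xi)-j(0)\ge\frac{j(s\xi)-j(0)}s\ge-sK\|B(z,z)\|_{\cX^*}.
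\]
So $0\in\partial j(0)$. For continuous convex functions, subdifferentials add and obey the chain rule under bounded linear maps \cite[Ch.~I, Props.~5.6 and 5.7]{ET}. Hence there are a subgradient \eqref{form} of $\varPsi$ and a subgradient $(\zeta,\eta)\in\cX\times H$ of $K\|\cdot\|$ at $\varPi(\uu,y)$ such that, for all $(\hh,z)$,
\begin{multline*}
\kappa_3(\uu,\hh)_\cU+\int_I\langle\dot z+Az+2B(y,z)-\hh,\zeta\rangle\,\dd t+(z(0),\eta)_H\\
=\int_I\langle f,z\rangle\,\dd t+(g,z(T))_H .
\end{multline*}
Taking $z=0$ gives $\tth=\kappa_3\uu$. Taking $z=\varphi(t)w$ with $\varphi\in C_c^\infty(0,T)$ and $w\in V$ gives the differential equation in \eqref{adj} in the sense of distributions. By \eqref{estA} and \eqref{estB}, it implies $\dot\zeta\in\cX^*$, that is, $\zeta\in\cY$. Integration by parts in time now leaves
\[
(\zeta(T)-g,z(T))_H+(\eta-\zeta(0),z(0))_H=0,
\]
so $\zeta(T)=g$ and $\eta=\zeta(0)$. Finally, a subgradient of $K\|\cdot\|$ at $\varPi(\uu,y)$ takes the value $K\|\varPi(\uu,y)\|$ on $\varPi(\uu,y)$. Together with \eqref{adj-est}, this gives \eqref{key}.
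\end{proof}

We now prove the theorem in three steps. By Lemma~\ref{lem-res}, every functional $\varPsi+K\|\varPi\|$ as above is sequentially weakly lower semicontinuous. It therefore has a minimizer as soon as it has a nonempty bounded sublevel set.

\medskip\noindent\emph{Step 1: existence for $\sigma=-1$.}
By Lemma~\ref{lem-res}, the functional $\frac{\kappa_3}2\|\uu\|_\cU^2+\|\varPi(\uu,y)\|$ has bounded sublevel sets and hence a minimizer. There Lemma~\ref{lem-fermat} applies with $f=0$ and $g=0$, and \eqref{key} says that $\varPi(\uu,y)=0$. So admissible pairs exist. Again by Lemma~\ref{lem-res}, a minimizing sequence for \eqref{OCP} is bounded, and a subsequence converges weakly to an admissible pair. This pair is optimal because $\varPhi$ is convex and continuous.

\medskip\noindent\emph{Step 2: optimality conditions for any $\sigma$.}
Let $(\bar\uu,\bar y)$ solve \eqref{OCP}. Put $R=\|\bar y\|_\cX+1$ and, for $K\ge1$,
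\[
\varPsi(\uu,y)=\varPhi(\uu,y)+\max\{\|y\|_\cX-R,0\},\qquad J_K=\varPsi+K\|\varPi\| .
\]
The set $S=\{J_1\le\varPhi(\bar\uu,\bar y)\}$ is bounded by Lemma~\ref{lem-res}. Since $J_K\ge J_1$ and $J_K(\bar\uu,\bar y)=\varPhi(\bar\uu,\bar y)$, each $J_K$ has a minimizer $(\uu,y)\in S$.

The last term of $\varPsi$ is $1$-Lipschitz in the norm of $\cX$. So the subgradients of $\varPsi$ have the form \eqref{form} with $g=g_y$ and $\|f-f_y\|_{\cX^*}\le1$. As $S$ is bounded, the factor $C(\|f\|_{\cX^*}+\|g\|_H)$ in \eqref{key} is at most some $K_0$ independent of $K$. Fix $K>\max\{K_0,1\}$. Then \eqref{key} forces $\varPi(\uu,y)=0$, and therefore
\[
\min J_K\ge\varPhi(\uu,y)\ge\varPhi(\bar\uu,\bar y)=J_K(\bar\uu,\bar y).
\]
Thus $(\bar\uu,\bar y)$ itself minimizes $J_K$. Near this point $\varPsi=\varPhi$, so Lemma~\ref{lem-fermat} provides a solution $\zeta=(\tth,\pi)\in\cY$ of \eqref{adj} at $\bar y$ with data $(f_{\bar y},g_{\bar y})$ and with $\tth=\kappa_3\bar\uu$. It is unique by \eqref{adj-est}.

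\medskip\noindent\emph{Step 3: time derivatives.}
By \eqref{estA} and \eqref{estB}, every admissible state satisfies \eqref{ineq} with $z=y$. By \eqref{estA}, \eqref{estB*} and the trace inequality in \eqref{emb}, the functions $z=\zeta(T-\cdot)$ and $y=\bar y(T-\cdot)$ also satisfy \eqref{ineq}. Apply Lemma~\ref{lem-reg} with $\tau=T/2$ to the state and to the reversed adjoint state. The first application covers $[T/2,T]$ and the second $[0,T/2]$, so
\[
N(\bar y,\zeta)\in L^2(I;L^{8/7}(\Om)).
\]
Since $V\subset L^8$, inequality \eqref{ineq} now gives $\dot\zeta\in L^2(I;V^*)$, that is, $\zeta\in\cW$.

Likewise, the case $\tau=0$ of Lemma~\ref{lem-reg} shows that a solution of \eqref{ineq} with $z(0)\in V$ lies in $\cW$. This applies to every admissible state if $y_0\in V$. For arbitrary $y_0\in H$, it applies to the difference $z=y_1-y_2$ of two admissible states, because
\begin{equation}\label{diff}
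\dot z+Az+B(y_1+y_2,z)=\uu_1-\uu_2,\qquad z(0)=0 .
\end{equation}

Steps 1--3 prove the following result.

\begin{proposition}[Optimal controls and their characterization]\label{main}
Let $\Om\subset\R^2$ be a bounded Lipschitz domain, $\varrho,\nu,\beta,\gamma>0$, $b\ge0$, $\alpha,\sigma\in\R$ and $y_0\in L^2(\Om;\R^3)$, and let $\varPhi$ be as above.
\begin{enumerate}
\item[(i)] If $\sigma=-1$, problem \eqref{OCP} has a solution.
\item[(ii)] For every solution $(\uu,y)$ of \eqref{OCP}, the adjoint system \eqref{adj-class} has exactly one weak solution $(\tth,\pi)\in\cY$. It belongs to $\cW=\mathcal V\times\mathcal P$, and $\uu=\tth/\kappa_3$. In particular, $\uu\in\mathcal V$.
\item[(iii)] If one admissible state lies in $\cW$, or if $y_0\in V$, then all admissible states lie in $\cW$. In that case \eqref{OCP} coincides with the problem posed over $\cU\times\cW$ in \cite{Rou21}.
\end{enumerate}
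\end{proposition}

\section{Concluding remarks}\label{sec-rem}

\begin{remark}[The state space has to be enlarged]\label{rem-counter}
\emph{For any $\alpha$ and $\sigma$, there is $y_0\in H$ for which no admissible pair satisfies $\dot p\in L^2(I;H^1(\Om)^*)$.} For such $y_0$, the problem over $\cU\times\cW$ has no admissible pair.

Suppose the contrary. Let $E_n$ be the set of initial values which have an admissible pair with
\[
\|\uu\|_\cU+\|y\|_\cY+\|\dot p\|_{L^2(I;H^1(\Om)^*)}\le n .
\]
These sets cover $H$ and are closed by Lemma~\ref{lem-res}. Assume $0\in\Om$. By Baire's theorem and density, some $E_n$ has an interior point $y_*\in C_c^\infty(\Om\setminus\{0\};\R^3)$. Choose a smooth pair $({\bm W},P)$, supported in the unit disc and small in $L^2$, with $a=\int{\bm W}{\cdot}\nabla P\,\dd x>0$. Put $({\bm W}_k,P_k)(x)=k({\bm W},P)(kx)$. This scaling preserves the $L^2$-norm, so $y_0^k=y_*+({\bm W}_k,P_k)\in E_n$ for large $k$. Let $(\uu,y)$ be a corresponding pair and $z=(\vv_z,p_z)=y-y_0^k$. Then
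\[
\dot z+Az+B(y+y_0^k,z)=\uu-Ay_0^k-B(y_0^k,y_0^k),\qquad z(0)=0 .
\]

Fix $0<\tau\le1$ and work on $I_k=[0,\tau/k^2]$, with $k\ge\tau^{-1/2}$ large. The constants below do not depend on $k$ or $\tau$. We have $\|y_0^k\|_V\le ck$ and $\|y_0^k\|_4\le ck^{1/2}$. So, on $I_k$, the coefficient $y+y_0^k$ is bounded in $\cX$, and the right-hand side has $\cX^*$-norm at most
\[
c\big(|I_k|^{1/4}+k|I_k|^{1/2}+k^{3/2}|I_k|^{3/4}\big)\le c\tau^{1/2}.
\]
Lemma~\ref{lem-est} gives $\|z\|_{C(I_k;H)}+\|\nabla p\|_{L^2(I_k\times\Om)}\le c\tau^{1/2}$.

Let $\psi_k$ equal $1$ for $|x|\le1/k$, equal $0$ for $|x|\ge k^{-1/2}$, and be affine in $\log|x|$ in between. Then $\|\psi_k\|_{H^1}\to0$, and $y_*$ vanishes on the support of $\psi_k$ for large $k$. Hence
\begin{align*}
\int_{I_k}\!\int_\Om\psi_k\vv{\cdot}\nabla p\,\dd x\,\dd t
&=\int_{I_k}\!\int_\Om{\bm W}_k{\cdot}\nabla P_k-p_z\dv{\bm W}_k+\psi_k\vv_z{\cdot}\nabla p\,\dd x\,\dd t\\
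&\ge(a\tau-c\tau^{3/2})/k .
\end{align*}
On the other hand, the pressure equation and the definition of $E_n$ bound $\vv{\cdot}\nabla p$ in $L^2(I;H^1(\Om)^*)$. So the left-hand side is at most $c\|\psi_k\|_{H^1}\tau^{1/2}/k$. Multiplying by $k$ and letting $k\to\infty$, we get $a\tau\le c\tau^{3/2}$, which is false for small $\tau$.
\end{remark}

\begin{remark}[Well-posedness]
Although it was not needed, well-posedness in $\cY$ follows from the same lemmas when $\sigma=-1$. Minimizing $\|\varPi(\uu,\cdot)\|$ for fixed $\uu$, and taking $\hh=0$ in the proof of Lemma~\ref{lem-fermat}, gives a state for every control. Lemma~\ref{lem-est} applied to \eqref{diff} gives uniqueness and locally Lipschitz dependence on $\uu$.
\end{remark}

\begin{remark}[The other sign]\label{rem-other}
In Proposition~\ref{main}, the assumption $\sigma=-1$ enters only through \eqref{cancel}. For any $\sigma$, the end of Step 1 yields an optimal pair provided that \eqref{OCP} has a minimizing sequence with states bounded in $\cX$. We do not know whether this is always so for $\sigma=1$. The argument of \cite{Rou21} does not decide it either, since it uses an energy balance without the cubic term of \eqref{energy}.
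\end{remark}

\end{document}
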